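# Critical Smoothness for Correction-Free Entropy Bounds from Interval Abstractions

Claude

*Autonomous unpublished manuscript*

***abstract:*** An interval Markov chain abstraction gives an upper and a lower value for the KL divergence to uniform of a continuous-state trajectory distribution. Discretization lowers this divergence, so the upper value need not be an upper bound, and existing methods add a correction. We determine when the correction can be dropped on fine uniform grids. For strictly positive densities and a kernel that depends on the current state, the critical Hölder exponent is $1/\sqrt2$ in every dimension. Above it, the uncorrected value is an upper bound from a resolution that is independent of the horizon. Below it, a single system can violate the bound at infinitely many resolutions. If the gap between the two values is used as the correction, the critical exponent becomes $2/3$. We also find the critical curves when the kernel has different exponents in its two arguments. For Lipschitz densities that may vanish, the correction is eventually unnecessary provided that the kernel varies on a region that the system visits. The positive-density guarantee extends to controller synthesis under a local nondegeneracy condition.

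## 1 Introduction

Trajectory entropy measures how predictable a stochastic system is. For finite models with interval-valued transition probabilities, it can be optimized directly [2], or together with stage costs [3] by robust dynamic programming [4]. Continuous-state systems must first be replaced by a finite abstraction.

For expected costs, such abstractions give valid bounds at every resolution. Their convergence is studied in [5] and, for temporal logic specifications, in [6]. Entropy is different, because merging the states of a cell changes the objective itself. Bounds on this change are available for regular densities [7] and in terms of Fisher information [8].

Van Zutphen, Delimpaltadakis and Antunes [1] connect these subjects. They show that an interval Markov chain (IMC) abstraction bounds the trajectory KL divergence to uniform from below. For an upper bound, they add one of two corrections to the largest divergence admitted by the IMC. Both corrections use a Lipschitz constant and are of first order in the cell size.

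In this paper, we ask *when a correction is needed at all*. The largest divergence admitted by the IMC contains two errors of opposite sign. Averaging over the destination cell causes a **loss**, whereas maximizing over the uncertainty from the source cell creates **slack**. The question is whether the slack must cover the loss. This calls for a lower bound on the conservatism of the abstraction that holds for all systems of a given smoothness. We know of no earlier entropy result of this kind.

Consider strictly positive densities and a state-dependent kernel that is $\alpha$-Hölder in the current state and $\beta$-Hölder in the next state. On a uniform grid of side $\delta$, we show that the least possible slack per step has order $\delta^{1/\alpha}$. The least possible *width* per step, meaning the gap between the upper and lower values, has order $\delta^{\min\{2-\alpha,3/2\}}$. This gives the following classification.

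| Candidate upper bound | Valid on fine grids, uniformly over each class, if and only if | Case $\alpha=\beta$ |
|---|---|---|
| Upper value | $2\alpha\beta>1$ | $\alpha>1/\sqrt2$ |
| Upper value plus a fixed positive multiple of the width | $2\beta>\min\{2-\alpha,3/2\}$ | $\alpha>2/3$ |

We also treat the Lipschitz setting of [1], where densities may vanish. If the kernel varies on a visited region, the uncorrected value is eventually an upper bound, and it is strictly smaller than both upper bounds of [1].

The main difficulty is that a kernel can move mass without changing the distribution of its density values, as a translated noise density does. Its entropy is then constant, so variation of the entropy cannot be the source of the slack. We instead obtain an inequality from one-dimensional convex clustering. The clustering map and its block structure are known [9, 10, 11]; our contribution is the inequality and its use for abstractions.

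Section 2 fixes the setting. Section 3 presents the main results, and Section 4 applies them to control. Section 5 constructs the systems that prove sharpness, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Markov chains and entropy

Logarithms are natural, $0\log0=0$, and distances between states are taken in the maximum norm. Cubes are closed, axis-parallel and of positive side. Positive constants $c,C$ may change from line to line.

### 2.1 Markov chains

Let $x_0,\dots,x_K$, with $K\ge1$, be a Markov chain on $\mathcal X=[0,1]^d$ with initial density $q_0$ and transition density $q$. Its trajectory density is $T=q_0(x_0)\prod_{k<K}q(x_k,x_{k+1})$. With $U$ the uniform trajectory density, we write
$$\mathrm{KL}:=\operatorname{KL}(T\|U)=\int T\log T .$$

**Assumption 1.** For some $\alpha,\beta\in(0,1]$ and $H,M>0$, we have $q,q_0\le M$ and
$$|q(x,y)-q(x',y')|\le H\big(|x-x'|^\alpha+|y-y'|^\beta\big),\qquad |q_0(y)-q_0(y')|\le H|y-y'|^\beta .$$

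**Assumption 2.** For some $m,\kappa>0$, we have $q,q_0\ge m$ and $\max_{x,x'}\|q(x,\cdot)-q(x',\cdot)\|_{L^1}\ge\kappa$.

A suitable $\kappa$ exists unless the kernel is independent of the current state.

### 2.2 Interval abstraction and candidate bounds

Divide $\mathcal X$ into $N^d$ cubes $\mathcal X_i$, $i\in X$, of side $\delta=1/N$. We identify vectors indexed by $X$ with functions that are constant on cells. Define
$$\pi_j=\int_{\mathcal X_j}q_0,\qquad P_x(j)=\int_{\mathcal X_j}q(x,y)\,\mathrm dy .$$
Let $\underline P_{ij}$ and $\overline P_{ij}$ be the minimum and maximum of $P_x(j)$ over $x\in\mathcal X_i$. Let $\mathbb P_i$ be the set of probability vectors, or *rows*, with $\underline P_{ij}\le p_j\le\overline P_{ij}$ for all $j$. Following [1], put
$$\Phi(p,V)=\sum_jp_j\log\frac{p_j}{\delta^d}+\sum_jp_jV_j,\qquad \overline V_K=0,\qquad \overline V_k(i)=\max_{p\in\mathbb P_i}\Phi(p,\overline V_{k+1}).$$
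The upper value is $\overline{\mathrm{KL}}_D=\Phi(\pi,\overline V_0)$. Using minima instead defines $\underline V_k$ and the lower value $\underline{\mathrm{KL}}_D$.

We study the candidates
$$B_\theta=\overline{\mathrm{KL}}_D+\theta\big(\overline{\mathrm{KL}}_D-\underline{\mathrm{KL}}_D\big),\qquad\theta\ge0,$$
which are computed from the IMC alone. We call $B_\theta$ **uniformly sound** for $(\alpha,\beta)$ if every choice of $(H,M,m,\kappa)$ admits an $N_0$ such that $B_\theta\ge\mathrm{KL}$ for all $N\ge N_0$, all $K$, and all chains satisfying Assumptions 1 and 2. The relevant exponents are
$$\gamma_0=1/\alpha,\qquad \gamma_\theta=\min\{2-\alpha,\,3/2\}\quad\text{for }\theta>0 .$$

## 3 Bounding System Entropy without a Correction

### 3.1 Slack and loss

For a density $f$, let $f_\delta$ be its cellwise average, and define its loss as $\ell(f)=\int f\log(f/f_\delta)$. For $x$ interior to $\mathcal X_i$, define the one-step slack and width as
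$$\sigma_V(x)=\max_{p\in\mathbb P_i}\Phi(p,V)-\Phi(P_x,V),\qquad W_V(x)=\max_{p\in\mathbb P_i}\Phi(p,V)-\min_{p\in\mathbb P_i}\Phi(p,V).$$
All three quantities are nonnegative.

**Lemma 1 (Error Decomposition).** *Under Assumption 1,*
$$\overline{\mathrm{KL}}_D-\mathrm{KL}=\sum_{k<K}\mathbb E\,\sigma_{\overline V_{k+1}}(x_k)-\mathcal L,\qquad \mathcal L:=\ell(q_0)+\sum_{k<K}\mathbb E\,\ell(q(x_k,\cdot)).\tag{1}$$
*If $q,q_0\ge m>0$, each loss is at most $H^2\delta^{2\beta}/m$. If $\beta=1$, then $\mathcal L=o(\delta)$ for each fixed chain and horizon, even when the densities have zeros.*

*Proof:* See Appendix A. ∎

To bound the slack from below, think of the entries of $P_x$, suitably rescaled, as particles on a line that move with $x$ and keep their mean. The maximizing row pushes the particles away from some level $z$. Motion far from $z$ therefore creates slack, while motion near $z$ creates little. Unfortunately, $z$ can change arbitrarily between cells, and many particles may sit near it. The next lemma shows that net displacement is nevertheless accounted for by particles that do not concentrate near $z$.

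**Lemma 2 (Clustering Inequality).** *Let $w$ be a strictly positive probability vector on $X$, let $\|r\|_w=\sum_jw_j|r_j|$, and let $t>0$. There is a map $F:\mathbb R^X\to\mathbb R^X$ with $\|F(r)-r\|_w\le t$ and the following property. For all $r,r'$ with the same $w$-mean and all $z\in\mathbb R$, some $A\subseteq X$ satisfies*
$$\|F(r')-F(r)\|_w\le2\sum_{j\in A}w_j|r'_j-r_j|,$$
$$w\big\{j\in A:\ |r_j-z|\le\epsilon,\ |r'_j-z|\le\epsilon\big\}\le2\epsilon/t\qquad\text{for all }\epsilon\ge0 .$$

*Proof:* See Appendix B. ∎

Since $F$ does not depend on $z$, the first inequality can be summed along a line of cells.

**Lemma 3 (Unavoidable One-Step Slack).** *Let Assumption 1 hold and let $\max V-\min V\le\Lambda$. Suppose that a cube $Q\subseteq\mathcal X$ of side $\rho$ contains $x,x'$ with $\|q(x,\cdot)-q(x',\cdot)\|_{L^1}\ge\kappa>0$. There are $c,N_0$, depending only on $d,\alpha,\beta,H,M,\kappa,\Lambda,\rho$, such that for $N\ge N_0$,*
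$$\int_Q\sigma_V\ge c\,\delta^{1/\alpha}-\Delta,\qquad \Delta=H\delta^{d+\alpha}.$$
*If $q\ge m>0$, one may instead take $\Delta=H^2\delta^{d+2\alpha}/(8m)$, and moreover $\int_QW_V\ge c\,m\,\delta^{\gamma_1}$.*

*Proof:* See Appendix C. ∎

### 3.2 Critical exponents

**Theorem 1 (Slack and Width Bounds).** *Under Assumptions 1 and 2, there are $c,C,N_0$, depending only on $d,\alpha,\beta,H,M,m,\kappa$, such that for all $K\ge1$ and $N\ge N_0$,*
$$\overline{\mathrm{KL}}_D-\mathrm{KL}\ge K\big(c\,\delta^{1/\alpha}-C\delta^{2\beta}\big),\tag{2}$$
$$\overline{\mathrm{KL}}_D-\underline{\mathrm{KL}}_D\ge cK\,\delta^{\min\{2-\alpha,\,3/2\}}.\tag{3}$$

*Proof:* Every row has entries in $[m\delta^d,M\delta^d]$. It therefore satisfies $0\le\Phi(p,0)\le\log M$ and contains a uniform component of mass $m$. Writing $\operatorname{osc}=\max-\min$, we obtain
$$\operatorname{osc}\overline V_k\le\log M+(1-m)\operatorname{osc}\overline V_{k+1}.$$
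Thus Lemma 3 applies at every step with $Q=\mathcal X$ and $\Lambda=(\log M)/m$.

The density of each $x_k$ is at least $m$. If $\alpha>1/2$, then $\Delta\le C\delta^2\le C\delta^{2\beta}$, and (2) follows from Lemmas 1 and 3. If $\alpha\le1/2$, then $\delta^{1/\alpha}\le\delta^{2\beta}$, and (2) follows from Lemma 1 alone.

For (3), choose $p^{k,i}\in\mathbb P_i$ minimizing $\Phi(\cdot,\overline V_{k+1})$. Since $\underline V_k(i)\le\Phi(p^{k,i},\underline V_{k+1})$,
$$(\overline V_k-\underline V_k)(i)\ge W_{\overline V_{k+1}}(i)+\sum_jp_j^{k,i}(\overline V_{k+1}-\underline V_{k+1})(j).$$
Iterate this along the finite chain with initial law $\pi$ and rows $p^{k,i}$. Each of its states has probability at least $m\delta^d$ at each time. The width is therefore at least $m\sum_{k<K}\int W_{\overline V_{k+1}}$, and Lemma 3 gives (3). ∎

**Theorem 2 (Critical Smoothness).** *Fix $d\ge1$, $\alpha,\beta\in(0,1]$ and $\theta\ge0$.*

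*(a) $B_\theta$ is uniformly sound for $(\alpha,\beta)$ if and only if $2\beta>\gamma_\theta$.*

*(b) If $2\beta<\gamma_\theta$, a single chain satisfying Assumptions 1 and 2 has $B_\theta<\mathrm{KL}$ for infinitely many $N$ and all $K$.*

*Proof:* Theorem 1 gives $B_\theta-\mathrm{KL}\ge K(c_\theta\delta^{\gamma_\theta}-C\delta^{2\beta})$ with $c_\theta>0$. This proves sufficiency in (a). Necessity and (b) are proved in Section 5.3. ∎

When densities may vanish, the Lipschitz regularity used in [1] is exactly what is needed.

**Theorem 3 (Densities with Zeros).** *Fix $K$ and let Assumption 1 hold.*

*(a) Let $\alpha=\beta=1$. Suppose that, for some $k<K$, the density of $x_k$ is positive on a cube on which $x\mapsto q(x,\cdot)$ is not constant. Then*
$$\liminf_{N\to\infty}\ (\overline{\mathrm{KL}}_D-\mathrm{KL})/\delta>0 .$$

*(b) If $q$ is independent of $x$ and $T\ne U$, then $B_\theta<\mathrm{KL}$ for all $N$ and $\theta$.*

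*(c) For each $(\alpha,\beta)\ne(1,1)$, some chain with $q_0=1$ and a state-dependent kernel has $\overline{\mathrm{KL}}_D<\mathrm{KL}$ for infinitely many $N$.*

*Proof:* In (a), the density of $x_k$ is continuous, hence bounded away from zero on the cube. Lemma 3, with $\Lambda=K\log M$, bounds the expected slack at time $k$ below by $c\delta-O(\delta^2)$. Lemma 1 gives $\mathcal L=o(\delta)$.

In (b), slack and width vanish, while every nonconstant continuous density has positive loss. Part (c) is proved in Section 5.3. ∎

For Lipschitz densities with $q_0>0$ and $T\neq U$, parts (a) and (b) are exhaustive. The uncorrected value is then eventually an upper bound *if and only if the next state depends on the current one*.

### 3.3 Considerations and algorithms

The exact maximization over $\mathbb P_i$ is carried out in [1] by enumerating vertices. For uniform soundness of $B_0$, sorting is enough. Start from $p_j=\underline P_{ij}$, and order the nondegenerate coordinates by decreasing chord slope of $p\mapsto p\log p+V_jp$ on $[\underline P_{ij},\overline P_{ij}]$. Raise them to their upper limits in this order, stopping when the total mass is one.

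This is the ordering rule of [4] applied to chords. By (6) in Appendix C, it misses each maximum by at most $H^2\delta^{d+2\alpha}/(8m)$. These errors add over time, because the exact recursion is nonexpansive in the maximum norm. When $2\alpha\beta>1$, we have $\alpha>1/2$, so they are absorbed by the last term of (2).

**Remark 1.** Enlarging the intervals can only increase $B_\theta$, so soundness persists when they are computed conservatively.

**Remark 2.** Computing $B_\theta$ needs no regularity constants, but knowing that a particular $N$ exceeds $N_0$ does. When $H,\beta,m$ are known, Lemma 1 also gives the bound $\overline{\mathrm{KL}}_D+(K+1)H^2\delta^{2\beta}/m$ at every resolution.

## 4 Correction-Free Entropy-Regularized Control

Consider finitely many actions $u$, kernels $q^u$, and stage costs $g(x,u)$ that are continuous in $x$. The objective is $J^\mu+\operatorname{KL}(T^\mu\|U)$, where $J^\mu$ is the expected cumulative cost of policy $\mu$. Its Bellman recursion is $\mathcal V_K=0$ and $\mathcal V_k=\min_uG_k(\cdot,u)$, with
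$$G_k(x,u)=g(x,u)+\int q^u(x,y)\big[\log q^u(x,y)+\mathcal V_{k+1}(y)\big]\mathrm dy .$$
The abstract recursion of [1], without correction, is
$$\overline V_K=0,\qquad\overline V_k(i)=\min_u\Big[\max_{x\in\mathcal X_i}g(x,u)+\max_{p\in\mathbb P_i(u)}\Phi(p,\overline V_{k+1})\Big],$$
where $\mathbb P_i(u)$ is built from $q^u$. Let $\mu$ be a policy that attains these minima.

**Theorem 4 (Uncorrected Performance Guarantee).** *Let $q_0$ and all $q^u$ be strictly positive and satisfy Assumption 1 with $2\alpha\beta>1$. Suppose that, for some $k<K$, one action $u$ is the unique minimizer of $G_k(x,\cdot)$ throughout a cube $Q$, and that $x\mapsto q^u(x,\cdot)$ is not constant on $Q$. Then, for all sufficiently large $N$,*
$$J^\mu+\operatorname{KL}(T^\mu\|U)<\Phi(\pi,\overline V_0).$$

*Proof:* For every action $u'$ and $x\in\mathcal X_i$, the density of any row in $\mathbb P_i(u')$ is uniformly within $H(\delta^\alpha+\delta^\beta)$ of $q^{u'}(x,\cdot)$. By backward induction, the abstract state-action values converge uniformly to the continuous functions $G_0,\dots,G_{K-1}$. Hence $\overline V_{k+1}$ stays bounded, and for large $N$ the policy uses $u$ at time $k$ on every cell meeting $Q$.

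The telescoping proof of (1) applies under $\mu$, with additional nonnegative terms from the maximization of $g$. By Lemma 3, the expected slack at time $k$ is at least $c\delta^{1/\alpha}-O(\delta^2)$. The total loss is $O(\delta^{2\beta})$, and $1/\alpha<2\beta\le2$. ∎

## 5 Examples

In this section $q_0=1$, and $N\ge4$ is a power of two. The kernels depend only on the first coordinates of their arguments, which we denote by $x$ and $y$. The constructions thus apply in every dimension. The dynamics act on $y\le1/2$, and a fixed term $\zeta$ creates loss on $y\ge1/2$.

For $\beta<1$, take the $\beta$-Hölder Weierstrass function
$$\zeta(y)=b\,\mathbb 1_{[1/2,1]}(y)\sum_{n\ge1}2^{-\beta n}\sin(2^{n+1}\pi y),$$
with $b>0$ chosen so that $|\zeta|\le1/4$. Integrating $\zeta-\zeta_\delta$ against $\sin(2\pi Ny)$, which has zero cell averages, gives $\|\zeta-\zeta_\delta\|_{L^1}\ge b\delta^\beta/4$. For $\beta=1$, keep only the first term, so that $\|\zeta-\zeta_\delta\|_{L^1}/\delta\to\frac14\int|\zeta'|>0$. By Pinsker's inequality, both families below satisfy $\ell(q(x,\cdot))\ge c\delta^{2\beta}$.

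Each family is parametrized by a *profile* $\varphi$ with a size $|\varphi|_*$. We call $\varphi$ *admissible* if $|\varphi|_*\le1$, and write $[\varphi]_\alpha$ for its Hölder seminorm in $x$. Admissible profiles will give $1/2\le q\le2$ and a common constant $H$.

### 5.1 Moving at the start of each cell

The first family has little slack if its kernel quickly reaches the maximizing row of each cell and then rests there. A profile is a nondecreasing $\varphi:[0,1]\to[0,1/8]$ that vanishes on $[0,1/2]$. Put $|\varphi|_*=[\varphi]_\alpha$ and
$$q(x,y)=1+\varphi(x)\sin(4\pi y)\mathbb 1_{[0,1/2]}(y)+\zeta(y),\qquad \Omega_N(\varphi)=\int_0^1\big[\varphi(\lceil Nx\rceil/N)-\varphi(x)\big]\mathrm dx .$$

All cells in the left half have the same single row, so $\overline V_{k+1}$ is constant there. In any row, the right-half entries are fixed. The left-half entries are $\delta^d(1+\varphi_jS_j)$, where $S_j$ is a cell average of the sine and $\varphi_j$ lies in the range of $\varphi$ on the source cell.

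Up to a constant, $\Phi$ is therefore $\delta^d\sum_j\psi(1+\varphi_jS_j)$, where $\psi(r)=r\log r-r+1$. Each summand has derivative in $[0,1]$ with respect to $\varphi_j$. The slack at $x$ is thus at most $\varphi(\lceil Nx\rceil/N)-\varphi(x)$, and (1) gives
$$B_0-\mathrm{KL}\le K\big(C\,\Omega_N(\varphi)-c\,\delta^{2\beta}\big).\tag{4}$$

### 5.2 Moving one layer at a time

The second family translates the horizontal layers of a triangular bump separately. A profile is a function $\varphi:[0,1]\times[0,1/8]\to[0,1/8]$, with $|\varphi|_*=\max\{[\varphi]_\alpha,\,2\operatorname{Lip}_s\varphi\}$, where $s$ is the second argument. For admissible $\varphi$, put
$$f(x,y)=\int_0^{1/8}\mathbb 1\big\{|y-\tfrac14-\varphi(x,s)|<\tfrac18-s\big\}\,\mathrm ds,\qquad q=\tfrac{63}{64}+f+\zeta,$$
and let $\Omega_N(\varphi)$ be the maximum of the one-step width $W_V$ for $V=0$.

The function $s\mapsto\frac18-s-|y-\frac14-\varphi(x,s)|$ decreases at rate at least $1/2$. Hence $f$ is $2$-Lipschitz in $y$, and also in $\varphi(x,\cdot)$ for the uniform norm. Moreover, the layer $\{y:f(x,y)>s\}$ is the interval in the integrand. It lies in $[0,1/2]$, and its length does not depend on $x$. Consequently $\int f\,\mathrm dy=1/64$, the quantity $h_0=\int q\log q\,\mathrm dy$ is independent of $x$, and $\mathrm{KL}=Kh_0$.

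The left half contributes at most $C\delta^2$ to the loss. The right half contributes a constant $\ell_R\ge c\delta^{2\beta}-C\delta^2$. Every row thus has $\Phi(p,0)$ within $\Omega_N+C\delta^2$ of $h_0-\ell_R$. By induction, both abstract values are within $K(\Omega_N+C\delta^2)$ of $K(h_0-\ell_R)$. Therefore
$$\overline{\mathrm{KL}}_D-\underline{\mathrm{KL}}_D\le2K(\Omega_N+C\delta^2),\qquad B_\theta-\mathrm{KL}\le K\big(C_\theta(\Omega_N+\delta^2)-c\,\delta^{2\beta}\big).\tag{5}$$

### 5.3 Sharpness

**Lemma 4 (Extremal Profiles).** *Use the first family if $\theta=0$ and the second if $\theta>0$.*

*(i) For every sufficiently small $a>0$, there is $\kappa>0$ such that, for each large dyadic $N$, some admissible profile satisfies Assumption 2 with this $\kappa$ and has $\Omega_N\le Ca\,\delta^{\gamma_\theta}$. Here $C$ is independent of $a$.*

*(ii) For every $\gamma<\gamma_\theta$ and every infinite set of dyadic resolutions, a single admissible profile gives a state-dependent kernel and has $\Omega_N\le\delta^\gamma$ for infinitely many $N$ in that set.*

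*Proof:* See Appendix D. ∎

In particular, the slack exponent $1/\alpha$ and the width exponent in (3) are optimal.

*Completion of the proof of Theorem 2:* Let $2\beta\le\gamma_\theta$, and insert Lemma 4(i), with $a$ small, into (4) or (5). The term $\delta^2$ in (5) is negligible, since there $2\beta\le3/2$. One fixed class then contains a violating chain at every large dyadic resolution, which proves necessity in (a). For (b), use Lemma 4(ii) with $2\beta<\gamma<\gamma_\theta$. ∎

*Proof of Theorem 3(c):* Put $N_n=2^{n^2}$. In the first family, replace $1+\zeta$ on the right half by $N_n^{-\beta}\sin^2(\pi N_ny)$ on each interval $[1-2^{-n},1-2^{-n-1}]$, $n\ge2$, and by $0$ at $y=1$. On $[1/2,3/4]$, use a nonnegative Lipschitz function that joins $1$ to $0$ and makes the right-half mass $1/2$.

The resulting kernel is $\beta$-Hölder in $y$, and the expected slack per step is still at most $C\Omega_N$. At $N=N_n$, each cell of the $n$-th interval contains one period of the squared sine, so the loss per step is at least $c2^{-n}\delta^\beta$. Since $(\alpha,\beta)\neq(1,1)$, we can choose $\beta<\gamma<1/\alpha$. Apply Lemma 4(ii) along $(N_n)$ and note that $\delta^\gamma=o(2^{-n}\delta^\beta)$. ∎

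## 6 Conclusions and Discussion

For state-dependent kernels with positive, sufficiently regular densities, the conservatism of an interval abstraction covers its discretization loss on fine uniform grids. The critical Hölder exponent is $1/\sqrt2$, and it falls to $2/3$ when the abstraction's own width is added.

Uniform soundness is classified completely. On the critical curves $2\beta=\gamma_\theta$, our violating chain depends on the resolution, and we do not determine whether a single chain can fail infinitely often there. Sharp values of $N_0$ and adaptive partitions are also left open.

# Appendix

## A Error decomposition (Lemma 1)

We have $\int f_\delta\log f_\delta=\int f\log f-\ell(f)$, as in [1, Lemma 1]. The definition of the slack therefore gives
$$\mathbb E\overline V_k(x_k)=\mathbb E\big[\sigma_{\overline V_{k+1}}(x_k)+\log q(x_k,x_{k+1})-\ell(q(x_k,\cdot))+\overline V_{k+1}(x_{k+1})\big].$$
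Likewise, $\Phi(\pi,\overline V_0)=\mathbb E\log q_0(x_0)-\ell(q_0)+\mathbb E\overline V_0(x_0)$. Summation proves (1).

The inequality $\log r\le r-1$ yields $\ell(f)\le\int(f-f_\delta)^2/f_\delta$, where cells of zero mass contribute zero. On a cell where $f$ has oscillation $o$, the average of this integrand is at most
$$\min\{o^2/f_\delta,\ 2o,\ \max\nolimits_{\text{cell}}f\}.$$
The first term proves the claim for positive densities.

Now let $f$ be $H$-Lipschitz. The displayed bound, divided by $\delta$, is at most $2H$. It tends to zero at points where $f>0$, by the first term. At almost every zero of $f$, the derivative exists and vanishes, so the third term is $o(\delta)$. Dominated convergence gives $\ell(f)=o(\delta)$. A second application, over $x_k$, gives $\mathcal L=o(\delta)$. ∎

## B Clustering inequality (Lemma 2)

Let $F(r)$ be the minimizer $\hat r$ of the convex clustering objective
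$$\frac12\sum_jw_j(\hat r_j-r_j)^2+\frac t2\sum_{j,l}w_jw_l|\hat r_j-\hat r_l| .$$
As a proximal map, $F$ is continuous. The necessary and sufficient optimality conditions are
$$r_j=\hat r_j+t\sum_lw_l\xi_{jl},\qquad \xi_{jl}=-\xi_{lj}\in[-1,1],\qquad \xi_{jl}=1\text{ if }\hat r_j>\hat r_l .$$
In particular, $|\hat r_j-r_j|\le t$.

*Blocks.* Let $Y_1,Y_2,\dots$ be the level sets of $\hat r$, with values $y_1<y_2<\cdots$. Put $s_h=w(Y_1\cup\dots\cup Y_h)$ and $s_0=0$. Average the optimality conditions over a nonempty $E\subseteq Y_h$. The terms internal to $E$ cancel, so the weighted mean $\bar r_E$ of $r$ on $E$ satisfies
$$\big|\bar r_E-y_h-t(s_{h-1}+s_h-1)\big|\le t\,w(Y_h\setminus E).$$
Thus $\bar r_E$ lies in the interval $I_h=y_h-t+2t[s_{h-1},s_h]$, at distance at least $t\,w(E)$ from both endpoints. These intervals are pairwise disjoint.

*Nonconcentration.* Let $A(r)$ be the union of the blocks with $z\notin I_h$. It omits at most one block. For each $I_h$ to the right of $z$, put $E_h=\{j\in Y_h:r_j\le z+\epsilon\}$. If $E_h$ is nonempty, then
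$$\min I_h+t\,w(E_h)\le\bar r_{E_h}\le z+\epsilon .$$
So $[z,z+\epsilon]$ contains disjoint intervals of lengths $t\,w(E_h)$, and $\sum_hw(E_h)\le\epsilon/t$. Arguing in the same way on the left gives
$$w\{j\in A(r):|r_j-z|\le\epsilon\}\le2\epsilon/t .$$

*Motion.* Put $v=r'-r$. The optimality conditions show that the inputs producing a given ordered partition form a convex set. The segment $r+\lambda v$, $0\le\lambda\le1$, therefore splits into finitely many intervals on which the ordered partition is fixed.

On each interval, the case $E=Y_h$ shows that $\mathrm dy_h/\mathrm d\lambda$ is the weighted mean of $v$ on $Y_h$. Hence
$$\Big\|\frac{\mathrm d}{\mathrm d\lambda}F(r+\lambda v)\Big\|_w=\sum_h\Big|\sum_{j\in Y_h}w_jv_j\Big|\le2\sum_{j\in A(r+\lambda v)}w_j|v_j|,$$
where the omitted block is controlled by $\sum_jw_jv_j=0$. Integrate, and choose $A=A(r+\lambda v)$ with $\lambda$ maximizing the right-hand side. If $r_j$ and $r'_j$ are within $\epsilon$ of $z$, so is $r_j+\lambda v_j$. Both claims follow. ∎

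## C Unavoidable one-step slack (Lemma 3)

Put $w_j=e^{-V_j}/\sum_le^{-V_l}$ and $\Gamma=e^\Lambda$, so that $\Gamma^{-1}\le w_j/\delta^d\le\Gamma$. Represent a row by $r_j=p_j/w_j$. Then $r$ has $w$-mean one, and $\Phi(p,V)$ equals $\sum_jw_jr_j\log r_j$ up to a constant. The functions $r_j(x)=P_x(j)/w_j$ take values in $[0,R]$, with $R=\Gamma M\geq1$, and have $\alpha$-Hölder constant $H'=\Gamma H$.

### C.1 One cell

Let $I\subseteq\mathcal X_i$ be nonempty and compact. Let $a_j,b_j$ be the minimum and maximum of $r_j$ on $I$, and let $\omega_j=b_j-a_j$. Every mean-one vector in $\prod_j[a_j,b_j]$ represents a row of $\mathbb P_i$.

Start from $(a_j)$ and raise the nondegenerate coordinates to $b_j$, in decreasing order of the chord slope of $r\log r$, until the mean is one. Call the result $r^*$ and the last raised coordinate $j_*$. Its slope equals $1+\log z$ for some $z\in(a_{j_*},b_{j_*})$. Define
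$$\psi_z(r)=r\log(r/z)-r+z\ge0 .$$
On mean-one vectors, $\Phi$ equals $\sum_jw_j\psi_z(r_j)$ up to a constant. By the ordering, $r_j^*$ maximizes $\psi_z$ on $[a_j,b_j]$ for each $j\ne j_*$. For $j_*$, both endpoints are maximizers. Thus
$$\sum_jw_j\psi_z(r^*_j)\ge\sum_jw_j\max_{[a_j,b_j]}\psi_z-\Delta_I,\qquad \Delta_I:=w_{j_*}\psi_z(a_{j_*})\le w_{j_*}\min\Big\{\omega_{j_*},\frac{\omega_{j_*}^2}{8a_{j_*}}\Big\}.\tag{6}$$
The last inequality uses $\psi_z(a)\le z-a$ for $a\le z$, and the linear interpolation error bound with $\psi_z''(r)=1/r$. This one-coordinate error is a simple case of the duality gap estimates in [12]. If all intervals are degenerate, take $z=1$ and $\Delta_I=0$.

We have $w_j\omega_j\le H\delta^{d+\alpha}$, and $w_ja_j\ge m\delta^d$ when $q\ge m$. Hence $\Delta_I\le\Delta$ in both cases of the lemma. For any row $p$ represented by a vector $r$ in the box,
$$\max_{\mathbb P_i}\Phi(\cdot,V)-\Phi(p,V)\ge\sum_jw_j\Big[\max_{[a_j,b_j]}\psi_z-\psi_z(r_j)\Big]-\Delta_I .\tag{7}$$

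Put $D_j=\max\{|a_j-z|,|b_j-z|\}$. Each bracket in (7) is nonnegative, and we claim that
$$\max_{[a_j,b_j]}\psi_z-\psi_z(r_j)\ge\frac{\omega_jD_j}{24R}\qquad\text{if }r_j\in\big[a_j+\tfrac{\omega_j}4,\ b_j-\tfrac{\omega_j}4\big].\tag{8}$$
If $r_j\ge z$, then $b_j-z\ge\omega_j/4$ and $z-a_j\le3\omega_j/4$, so $D_j\le3(b_j-z)$. Since $\psi_z'(z)=0$ and $\psi_z''\ge1/R$,
$$\psi_z(b_j)-\psi_z(r_j)\ge\frac{(b_j-r_j)(b_j-z)}{2R}\ge\frac{\omega_jD_j}{24R}.$$
The case $r_j\le z$ is symmetric, with $a_j$ in place of $b_j$.

### C.2 A line of cells

Passing from $x$ to $x'$ one coordinate at a time, we find an axis-parallel segment in $Q$ whose endpoint kernels are at $L^1$ distance at least $\kappa/d$. Translate it transversally inside $Q$ by at most $\rho'=\min\{\rho/2,(\kappa/(8dH))^{1/\alpha}\}$. This gives a family of segments with cross-sectional measure at least $(\rho')^{d-1}$ and endpoint distance at least $3\kappa/(4d)$. We discard those contained in grid hyperplanes, which form a null set. It suffices to bound the integrals along each remaining segment.

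Trim a segment to its successive grid crossings $x^0,\dots,x^n$, where $n\le N$. With $t=\kappa/(8d)$ and $N$ large,
$$\|r(x^n)-r(x^0)\|_w=\|P_{x^n}-P_{x^0}\|_1\ge\frac{3\kappa}{4d}-2H\delta^\alpha-2H\delta^\beta\ge4t .$$

For $h=1,\dots,n$, apply Section C.1 with $I$ equal either to the piece $[x^{h-1},x^h]$ or to its two endpoints. The following estimates hold for both choices. Denote the resulting quantities by $z_h,\omega_{hj},D_{hj}$, and let $A_h$ be given by Lemma 2 for $r(x^{h-1}),r(x^h),z_h$. The triangle inequality yields
$$4t\le2t+2\sum_h\sum_{j\in A_h}w_j\omega_{hj}.$$

Let $\nu$ give mass $\delta w_j$ to each pair $(h,j)$ with $j\in A_h$, and put $v=\omega/\delta$. Then $\nu$ has total mass at most one, and
$$\int v\,\mathrm d\nu\ge t,\qquad \nu(D\le\epsilon)\le\frac{2\epsilon}t\quad(\epsilon\geq0),\qquad v\le\min\Big\{H'\delta^{\alpha-1},\frac{2D}\delta\Big\}.\tag{9}$$
Choose $\epsilon=\max\{t^2\delta^{1-\alpha}/(4H'),\ t\sqrt{\delta/8}\}$. By (9), $\int_{D\le\epsilon}v\,\mathrm d\nu\le t/2$, so $\int_{D>\epsilon}v\,\mathrm d\nu\ge t/2$. Therefore
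$$\int vD\,\mathrm d\nu\ge\epsilon t/2\ge c\,\delta^{\gamma_1-1}.\tag{10}$$

We also have
$$\int v^{1+1/\alpha}D\,\mathrm d\nu\ge c .\tag{11}$$
For $\alpha=1$, the Cauchy–Schwarz inequality on $\{D>\epsilon\}$ bounds this integral below by $\epsilon t^2/4\ge t^4/(16H')$. For $\alpha<1$, the distribution bound in (9) gives
$$\int D^{-\alpha}\mathrm d\nu\le\int_0^1(ts/2)^{-\alpha}\mathrm ds=\frac{(2/t)^\alpha}{1-\alpha}.$$
Then (11) follows from Hölder's inequality, in the form
$$t\le\Big(\int v^{1+1/\alpha}D\,\mathrm d\nu\Big)^{\alpha/(1+\alpha)}\Big(\int D^{-\alpha}\mathrm d\nu\Big)^{1/(1+\alpha)}.$$

### C.3 Slack and width

For the slack, let $I$ be the whole piece. The function $r_j$ crosses the middle half of its range on $I$. By Hölder continuity, it stays in that half on a set of length at least $(\omega_{hj}/(2H'))^{1/\alpha}$. Integrating (7) and using (8) and (11) gives
$$\int_{[x^0,x^n]}\sigma_V\ge c\sum_{h,j}w_j\omega_{hj}^{1+1/\alpha}D_{hj}-\Delta\ge c\,\delta^{1/\alpha}-\Delta .$$

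For the width, assume $q\ge m$ and let $I$ consist of the two endpoints. Write $W_h$ for the value of $W_V$ on the piece. Apply (7) and (8) to the average of the two endpoint rows, and separately apply strong convexity to these three rows. This gives
$$W_h\ge\frac1{24R}\sum_jw_j\omega_{hj}D_{hj}-\Delta_I,\qquad W_h\ge\frac1{8R}\sum_jw_j\omega_{hj}^2 .$$
Since $a_j\ge m/\Gamma$, the second inequality and (6) imply $\Delta_I\le(\Gamma R/m)W_h$. Hence $W_h\ge cm\sum_jw_j\omega_{hj}D_{hj}$. By (10), the integral of $W_V$ along the segment is at least $\delta\sum_hW_h\ge cm\,\delta^{\gamma_1}$.

Integration over the family of segments proves both bounds. ∎

## D Extremal profiles (Lemma 4)

### D.1 Retiming a profile

Let $1\le\gamma\le\gamma_\theta$, and let $\varphi$ be an admissible profile that is $L$-Lipschitz in $x$. We construct a Lipschitz profile $\tilde\varphi$ such that
$$\|\tilde\varphi-\varphi\|_\infty\le CL\sqrt\delta,\qquad|\tilde\varphi|_*\le|\varphi|_*+CL\,\delta^{\alpha(\gamma_\theta-\gamma)},\qquad\Omega_N(\tilde\varphi)\le CL\,\delta^\gamma,\tag{12}$$
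where the last bound is asserted when $\tilde\varphi$ is admissible. Put $n=1+\lceil\delta^{1-\gamma}\rceil\le3\delta^{1-\gamma}$. We use the interpolation inequality $[g]_\alpha\le(2\|g\|_\infty)^{1-\alpha}(\operatorname{Lip}_xg)^\alpha$.

*First family.* On $[i\delta,(i+1)\delta]$, let $\tau(x)=i\delta+\min\{\delta,n(x-i\delta)\}$, and put $\tilde\varphi=\varphi\circ\tau$. The difference $\tilde\varphi-\varphi$ is bounded by $L\delta$ and is $2Ln$-Lipschitz, so its Hölder seminorm is at most $CL\delta^{1-\alpha\gamma}$. The integrand of $\Omega_N(\tilde\varphi)$ is at most $L\delta$, and it vanishes outside a fraction $1/n$ of each cell. This proves (12).

*Second family.* Put $\eta=1/(8(n-1))$. Let $\chi_0,\dots,\chi_{n-1}$ be the piecewise linear hat functions on $[0,1/8]$ with nodes $l\eta$; they sum to one. Let $E_l$ be the union of the intervals $[i\delta,(i+1)\delta]$ with $i\equiv l\pmod n$. Define
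$$\tau_l(x)=\min\Big\{1,\ n\int_0^x\mathbb 1_{E_l}\Big\},\qquad\tilde\varphi(x,s)=\sum_l\chi_l(s)\,\varphi(\tau_l(x),s).$$
We have $|\tau_l(x)-x|\le n\delta$ and $\operatorname{Lip}\tau_l\le n$. Together with $\sum_l\chi_l'=0$, this yields
$$\|\tilde\varphi-\varphi\|_\infty\le Ln\delta,\qquad[\tilde\varphi-\varphi]_\alpha\le2Ln\delta^{1-\alpha},\qquad\operatorname{Lip}_s\tilde\varphi\le\operatorname{Lip}_s\varphi+2Ln\delta/\eta .$$
The three errors are at most $CL$ times $\delta^{2-\gamma}$, $\delta^{2-\alpha-\gamma}$ and $\delta^{3-2\gamma}$, respectively. This proves the first two bounds in (12).

For the third, fix a source cell in $E_l$. Only the layers with $|s-l\eta|<\eta$ move within this cell, each by at most $Ln\delta$. Let $[f^-(y),f^+(y)]$ be the range of $f(\cdot,y)$ on the cell. If $f^-(y)<s<f^+(y)$, an endpoint of layer $s$ passes through $y$. Fubini's theorem therefore gives
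$$\sum_j(\overline P_{ij}-\underline P_{ij})\le\int(f^+-f^-)\,\mathrm dy\le2\eta\cdot2Ln\delta\le L\delta .$$

Moreover, every nondegenerate range $[f^-(y),f^+(y)]$ lies within $\eta$ of $l\eta$. Since $f$ is $2$-Lipschitz in $y$, every entry with $\overline P_{ij}>\underline P_{ij}$ has $p_j/\delta^d$ within $\eta+2\delta$ of $z=\frac{63}{64}+l\eta$. Up to a constant, $\Phi(p,0)=\delta^d\sum_j\psi_z(p_j/\delta^d)$, and $|\psi_z'|\le2(\eta+2\delta)$ on the ranges of these entries. Thus $\Omega_N\le2(\eta+2\delta)L\delta\le CL\delta^\gamma$.

### D.2 Proof of the lemma

In both families, start from $\varphi^a=a\max\{x-\frac12,0\}$ with $a>0$ small. An admissible profile within uniform distance $a/8$ of $\varphi^a$ increases by at least $a/4$ between $x=0$ and $x=1$. Hence $\|q(1,\cdot)-q(0,\cdot)\|_{L^1}\ge\kappa(a)>0$. For the second family, this follows by integrating the symmetric differences of the layers.

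For (i), apply (12) to $\varphi^a$ with $\gamma=\gamma_\theta$. The retimed profile is admissible for small $a$, and it lies within $a/8$ of $\varphi^a$ for large $N$.

For (ii), the profile $\varphi^a$ has $\Omega_N=O(\delta)$, which settles $\gamma<1$. For $1\le\gamma<\gamma_\theta$, we use a Baire category argument of the kind familiar from convex integration [13]. Let $\mathcal F_0$ be the set of Lipschitz profiles with $|\varphi|_*<1$ and $\|\varphi-\varphi^a\|_\infty<a/8$. Its uniform closure $\mathcal F$ is a complete metric space of admissible profiles with state-dependent kernels.

For fixed $N$, the function $\Omega_N$ is upper semicontinuous on $\mathcal F$. This is immediate for the first family. For the second, uniform convergence of profiles implies convergence of the interval endpoints, so limits of feasible rows are feasible.

Consequently, for each $N_1$, the profiles with $\Omega_N<\delta^\gamma$ for some $N\ge N_1$ in the prescribed set form an open subset of $\mathcal F$. This subset is dense. Indeed, retime any $\varphi\in\mathcal F_0$ with an exponent strictly between $\gamma$ and $\gamma_\theta$. By (12), for large $N$ the result belongs to $\mathcal F_0$, is arbitrarily close to $\varphi$, and has $\Omega_N<\delta^\gamma$. By Baire's theorem, some profile belongs to all of these subsets. ∎
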